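# From Infinitary Propositional Logic to Plausible Reasoning: A Representation Theorem and the Exact Extent of Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Horn proved that four requirements force the plausibility of one finite propositional formula given another to be, up to isomorphism, the classical ratio of favorable to possible cases. We find all solutions of the same four requirements when formulas may contain countable conjunctions, over an uncountable supply of symbols. Neither additivity nor continuity is assumed. The first three requirements hold exactly when plausibility is a function of one particular finitely additive conditional probability, whose values lie in an ordered field. The fourth then holds exactly when this function is strictly increasing for an explicit partial order. A real probability is forced, up to infinitesimals, exactly when the classical ratios over growing finite sets of symbols converge uniformly in the remaining symbols. Otherwise we obtain the exact interval of possible values. For finite formulas these results reduce to Van Horn's theorem.

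## 1. Introduction

Jaynes [6] held that probability theory is the only consistent extension of deductive logic to uncertain conclusions. He also warned that the arguments for this view cover only finite sets of propositions. Van Horn [13] made the finite case precise. Let $A\mid X$ denote the plausibility of a *query* $A$ given a satisfiable *premise* $X$. Let $\mathbb P$ be the set of values taken by this *plausibility function*. His four Requirements are as follows.

- **R1.** $A\mid X=B\mid Y$ whenever $X\equiv Y$ and $X\models A\leftrightarrow B$ (Section 4).
- **R2.** $A\mid X=A\mid (s\leftrightarrow E)\wedge X$ whenever the symbol $s$ occurs in none of $A,X,E$ (Section 4).
- **R3.** $A\mid X=A\mid Y\wedge X$ whenever $Y$ is satisfiable and shares no symbol with $A$ or $X$ (Section 5).
- **R4.** $\mathbb P$ carries a partial order in which $A\mid X<B\mid X$ whenever $X\models A\to B$ and $X\not\models B\to A$ (Section 6).

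For finite formulas, he showed that these make $\mathbb P$ order-isomorphic to $\mathbb Q_{01}=\mathbb Q\cap[0,1]$. The value $A\mid X$ corresponds to the proportion of models of $X$ that satisfy $A$.

Our goal is to remove the restriction to finite formulas without adding a Requirement. We allow countable conjunctions in every formula of R1–R4, so that any Borel condition on a sequence of bits can serve as a query, and any satisfiable one as a premise. For this language we prove the following.

1. There is a single conditional probability $Q$, finitely additive and with values in an ordered field, such that R1–R3 hold if and only if $A\mid X$ is a function of $Q(A,X)$.
2. R4 then holds if and only if that function is strictly increasing for a partial order defined by counting cases.
3. Counting cases assigns to each pair $(A,X)$ a closed real interval. R1–R4 confine $A\mid X$ to this interval, up to infinitesimals, and permit every point of it.

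Uniqueness up to isomorphism does not survive in the larger language, and these results say exactly what does. The interval is often a single point, even when the premise has measure zero. For example, given that no two consecutive symbols among $s_1,s_2,\dots$ are both true, the Requirements force the real value $(3-\sqrt5)/2$ on $s_1$.

The remaining sections are arranged as follows.

- Section 2 compares our results with earlier ones, and Section 3 fixes notation.
- Sections 4–6 derive equalities and inequalities from the Requirements.
- Section 7 constructs plausibility functions satisfying them.
- Section 8 proves the main results, Theorems 13 and 14.
- Section 9 discusses Gibbs measures, measure-theoretic limits, and infinite families of definitions.

## 2. Relation to Prior Work

### 2.1. Van Horn: the finite theorem

We generalize [13, Theorem 14]. Our Lemmas 4 and 5 adapt two of Van Horn's arguments: reduction to a canonical form by adding and removing definitions, and rescaling by an irrelevant premise. There are three differences.

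- His counts of cases are numbers. Ours are functions of the symbols that have not been counted.
- Any two numbers have a common multiple, which lets him compare any two plausibilities. R3 permits multiplying our functions only when they depend on disjoint symbols. Our main task is to find all comparisons that remain.
- For infinite domains, [13, Section 9.3] proposes limits of finite problems as values, and shows that suitable approximations exist for premises of positive measure. We decide when R1–R4 force those values. We also treat premises of measure zero.

### 2.2. Cox's Theorem and its variants

Cox [4] assumes rules for computing the plausibilities of negations and conjunctions. From assumptions of this kind, Arnborg and Sjödin [1] obtain an embedding of plausibilities in an ordered field, which may contain infinitesimals. We also arrive at an ordered field, but we assume no such rules. Scott and Krauss [11] study probabilities on infinitary formulas, taking the probability axioms as given.

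### 2.3. Non-Archimedean probability

Benci, Horsten and Wenmackers [2, Section 5.5] construct a fair probability for infinitely many coin tosses in which every nonempty event has positive, possibly infinitesimal, probability. Pruss [10, Theorem 2] characterizes the symmetries that such probabilities can have. Section 7 borrows their method of taking an ultrafilter limit of finite experiments. We modify the experiments to obtain R3, and choose their weights so that every other solution is a function of the resulting one.

### 2.4. Gibbs measures

Singla and Domingos [12] use Gibbs measures [5] to define probabilities for infinite knowledge bases in which each atom has finitely many neighbors. In Section 9.1 the corresponding probabilities for hard constraints are derived from R1–R4.

## 3. Logical Preliminaries

### 3.1. Two languages

Formulas are built from a set $\mathcal S$ of symbols by negation and conjunction. We consider two languages.

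- In the *finite language*, $\mathcal S$ is countably infinite and conjunctions are finite. This is the setting of [13].
- In the *countable language*, $\mathcal S$ is uncountable and conjunctions may be countably infinite.

In both, any finitely many formulas leave infinitely many symbols unused. That is the only reason for taking $\mathcal S$ uncountable. Everything through Section 8 holds for either language.

We admit the empty conjunction $\top$. By R1 it may be read as a tautology on unused symbols. The formula $\langle t_1,\dots,t_n\rangle$ says that exactly one $t_i$ is true.

Let $\Omega=\{0,1\}^{\mathcal S}$ be the set of truth assignments. For $T\subseteq\mathcal S$, put $T^c=\mathcal S\setminus T$, and let $\rho_T\tau$ be the assignment that agrees with $\rho$ on $T$ and with $\tau$ on $T^c$. A function of $\rho\in\Omega$ is *based on $T$* if it depends only on the restriction of $\rho$ to $T$.

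### 3.2. Counting cases

**Definition 1.** A *count* is a function $\Omega\to\mathbb Q_{\ge0}$ that takes finitely many values and whose level sets are defined by formulas. A *count pair* is a pair of counts $(a,b)$ with $a\le b$ pointwise and $b$ not identically zero.

Counts are closed under sums and products. Substituting truth values for symbols shows that $\rho\mapsto f(\rho_T\tau)$ is a count whenever $f$ is. It also shows that the level sets of a count based on $T$ can be defined using only symbols of $T$.

For finite $F\subseteq\mathcal S$, put
$$\#_F(X)(\rho)=\bigl|\{u\in\{0,1\}^F: u_F\rho\models X\}\bigr|.$$
This is a count based on $F^c$. For satisfiable $X$ we obtain the count pair
$$N_F(A,X)=\bigl(\#_F(A\wedge X),\ \#_F(X)\bigr).$$
If $\Sigma_s$ denotes summation over the two values of a symbol $s\notin F$, then
$$\#_{F\cup\{s\}}(X)=\Sigma_s\,\#_F(X).\tag{3.1}$$

**Definition 2.** Let $r_F(A,X)=\#_F(A\wedge X)/\#_F(X)$, defined at those assignments where the denominator is positive. Put
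$$\underline P(A,X)=\sup_F\min r_F(A,X),\qquad \overline P(A,X)=\inf_F\max r_F(A,X).$$
The pair $(A,X)$ is *determinate* if these two numbers are equal.

By (3.1), for $G\supseteq F$ each value of $r_G$ is a weighted average of values of $r_F$. The intervals $[\min r_F,\max r_F]$ therefore shrink as $F$ grows, and their intersection is $[\underline P,\overline P]$. A pair is determinate exactly when its ratios converge uniformly to a constant.

### 3.3. Interpolation

We need the following known fact, a propositional form of the interpolation theorem for countable formulas [9].

**Lemma 3.** *Suppose that no model of $C$ agrees on $T$ with a model of $C'$. Then some formula $I$ with symbols in $T$ satisfies $C\models I$ and $C'\models\neg I$.*

*Proof.* Let $V$ be the set of symbols in $C$ and $C'$. Their sets of models in $\{0,1\}^V$ have disjoint projections to $\{0,1\}^{V\cap T}$. If $V$ is finite, let $I$ define the first projection.

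Otherwise both projections are analytic. Lusin's separation theorem [7, Theorem 14.7] states that disjoint analytic subsets of a standard Borel space are separated by a Borel set. Every Borel subset of $\{0,1\}^{V\cap T}$ is defined by a countable formula, which gives $I$. ∎

## 4. Invariance under Equivalence and Definition

We first realize every integer-valued count pair $(a,b)$ by a canonical query and premise. Choose $n\ge\max b$ and, for $1\le i\le n$, formulas $[a\ge i]$ and $[b\ge i]$ expressing these inequalities. Choose a set $H=\{t_1,\dots,t_n\}$ of $n$ symbols occurring in none of them. Define
$$X_b=\langle t_1,\dots,t_n\rangle\wedge\bigwedge_i\bigl(t_i\to[b\ge i]\bigr),\qquad A_a=\bigvee_i\bigl(t_i\wedge[a\ge i]\bigr).$$
Then $X_b$ is satisfiable and $N_H(A_a,X_b)=(a,b)$.

**Lemma 4.** *Assume R1 and R2. If $N_F(A,X)=N_G(B,Y)$, then $A\mid X=B\mid Y$.*

*Proof.* The common pair $(a,b)$ is based on $(F\cup G)^c$. We may therefore choose $A_a$ and $X_b$ to contain no symbol of $F\cup G$, with $H$ also avoiding the symbols of $A,X,B,Y$. By symmetry it suffices to prove $A\mid X=A_a\mid X_b$.

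*Step 1.* Fix an ordering of $\{0,1\}^F$. For each $\rho$, list the $u$ with $u_F\rho\models X$. Put first those for which $u_F\rho\models A$, and use the fixed ordering within each of the two groups. The list has $b(\rho)$ entries, of which the first $a(\rho)$ satisfy $A$.

Let $L_{u,i}$ say that $u$ is the $i$th entry. This is a finite Boolean combination of formulas obtained from $A$ and $X$ by substituting truth values for the symbols of $F$. It contains no symbol of $F\cup H$.

*Step 2.* Let $M_u$ be the conjunction of literals describing $u$, and put
$$D=\bigwedge_i\Bigl(t_i\leftrightarrow\bigvee_u(M_u\wedge L_{u,i})\Bigr),\qquad D'=\bigwedge_{s\in F}\Bigl(s\leftrightarrow\bigvee_i\ \bigvee_{u:\,u(s)=1}(t_i\wedge L_{u,i})\Bigr).$$
Each of $D\wedge X$ and $D'\wedge X_b$ says that exactly one $t_i$ is true, that the list has an $i$th entry, and that this entry gives the values of the symbols in $F$. The two formulas are therefore equivalent. Under either, $A$ holds if and only if $i\le a$, that is, if and only if $A_a$ holds.

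*Step 3.* Add the definitions in $D$ one at a time by R2, apply R1, and remove the definitions in $D'$ one at a time by R2:
$$A\mid X=A\mid D\wedge X=A_a\mid D'\wedge X_b=A_a\mid X_b.\qquad∎$$

Under R1 and R2 we may thus write $\Upsilon_2(a,b)$ for the plausibility shared by all queries and premises having the count pair $(a,b)$.

## 5. Invariance under Irrelevant Information

### 5.1. Cancellation

**Lemma 5.** *Assume R1–R3. Let $(a,b)$ be an integer-valued count pair based on $T$, and let $e$ be an integer-valued count based on $T^c$, not identically zero. Then*
$$\Upsilon_2(ae,be)=\Upsilon_2(a,b).$$

*Proof.* Express the inequalities for $a$ and $b$ with symbols of $T$, and those for $e$ with symbols of $T^c$. Build $A_a,X_b$ and $X_e$ using disjoint sets $H,H'$ of symbols that occur in none of these expressions. Then $X_e$ is satisfiable and shares no symbol with $A_a$ or $X_b$. Also
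$$N_{H\cup H'}(A_a,X_e\wedge X_b)=(ae,be).$$
Now apply R3. ∎

In particular, $e$ may be a positive integer constant. We can therefore extend $\Upsilon_2$ to all count pairs by clearing denominators. Lemma 5 then holds without the integrality assumptions.

### 5.2. Comparing count pairs

Two premises may have a common factor, together with further factors that depend on other symbols. We compare their ratios while holding the symbols of the common factor fixed.

**Definition 6.** For count pairs, write $(a,b)\sqsubseteq_T(a',b')$ if both of the following hold.

1. We have $b=de$ and $b'=de'$, for a count $d$ based on $T$ and counts $e,e'$ based on $T^c$.
2. We have $a(\rho)/b(\rho)\le a'(\tau)/b'(\tau)$ whenever $\rho$ and $\tau$ agree on $T$ and both denominators are positive.

The comparison is *exact* if every inequality in condition 2 is an equality. Write $(A,X)\sqsubseteq(B,Y)$ if $N_F(A,X)\sqsubseteq_T N_F(B,Y)$ for some finite $F$ and some $T\subseteq\mathcal S$.

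**Lemma 7.** *Given $d,e,e'$ as in condition 1, condition 2 holds if and only if there is a count $c\le d$, based on $T$, with*
$$a\le ce,\qquad ce'\le a'.\tag{5.1}$$
*For any such $c$, the comparison is exact if and only if $a=ce$ and $a'=ce'$.*

*Proof.* Given (5.1), assignments as in condition 2 satisfy
$$\frac{a(\rho)}{b(\rho)}\le\frac{c(\rho)}{d(\rho)}=\frac{c(\tau)}{d(\tau)}\le\frac{a'(\tau)}{b'(\tau)}.\tag{5.2}$$

Conversely, assume condition 2. For each of the finitely many values $q$ of $a/b$, apply Lemma 3 to the formulas
$$\text{“}b>0\text{ and }a/b\ge q\text{”},\qquad\text{“}b'>0\text{ and }a'/b'<q\text{”},$$
obtaining $I_q$. Let $g(\rho)$ be the largest $q$ with $\rho\models I_q$, or $0$ if there is none. Then $g\le1$ is a count based on $T$, with $a\le gb$ and $gb'\le a'$. Take $c=gd$.

For the last claim, note that neither $e$ nor $e'$ is identically zero. Hence every $\rho$ with $b(\rho)>0$ occurs in some instance of (5.2), as does every $\tau$ with $b'(\tau)>0$. Where $b$ vanishes, so do $a$ and $ce$, and similarly for $b'$. The claim now follows from (5.2). ∎

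**Lemma 8.** *The relation $\sqsubseteq$ on query-premise pairs is reflexive and transitive.*

*Proof.* For reflexivity take $T=\mathcal S$.

A comparison at $F$ persists at $F\cup\{s\}$. Indeed, by (3.1), condition 1 and (5.1) are preserved if we apply $\Sigma_s$ to $c,d$ when $s\in T$, and to $e,e'$ when $s\notin T$. Two comparisons may therefore be taken at the same $F$. It remains to show that
$$(a,b)\sqsubseteq_T(a',b')\sqsubseteq_V(a'',b'')\quad\text{implies}\quad(a,b)\sqsubseteq_{T\cap V}(a'',b'').$$

Fix $\omega$ with $b'(\omega)>0$. For $C\subseteq\mathcal S$ put $f_C(\rho)=b'(\rho_C\omega)/b'(\omega)$, a count based on $C$. The two factorizations of $b'$ give
$$f_C=f_{C\cap T}\,f_{C\setminus T}=f_{C\cap V}\,f_{C\setminus V}.$$
The common factor of $b$ and $b'$ is a positive constant times $f_T$. That of $b'$ and $b''$ is a positive constant times $f_V$. Hence
$$b=f_{T\cap V}\cdot f_{T\setminus V}\,e,\qquad b''=f_{T\cap V}\cdot f_{V\setminus T}\,e'',$$
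for counts $e$ based on $T^c$ and $e''$ based on $V^c$. This proves condition 1.

Now let $\rho,\rho''$ agree on $T\cap V$, with $b(\rho)>0$ and $b''(\rho'')>0$. Let $\rho'$ agree with $\rho$ on $T$, with $\rho''$ on $V$, and with $\omega$ elsewhere. Then
$$b'(\rho')=b'(\omega)\,f_T(\rho)\,f_{V\setminus T}(\rho'')>0.$$
The given comparisons yield $a(\rho)/b(\rho)\le a'(\rho')/b'(\rho')\le a''(\rho'')/b''(\rho'')$, which is condition 2. ∎

**Corollary 9.** *Assume R1–R3. If $(A,X)\sqsubseteq(B,Y)$ by an exact comparison, then $A\mid X=B\mid Y$.*

*Proof.* By Lemma 7 the count pairs are $(ce,de)$ and $(ce',de')$. By Lemma 5 both plausibilities equal $\Upsilon_2(c,d)$. ∎

## 6. Preservation of the Implication Ordering

R4 turns the remaining comparisons into strict inequalities.

**Lemma 10.** *Assume R1–R4. If $(A,X)\sqsubseteq(B,Y)$ by a comparison that is not exact, then $A\mid X<B\mid Y$.*

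*Proof.* First consider count pairs $(a_1,b)$ and $(a_2,b)$ with $a_1\le a_2$ and $a_1\ne a_2$. Clear denominators and build their canonical forms with the same $H$ and $X_b$. Then $X_b\models A_{a_1}\to A_{a_2}$. The reverse implication fails at an assignment where $a_1<a_2=i$ and $t_i$ is the only true symbol of $H$. By R4, $\Upsilon_2(a_1,b)<\Upsilon_2(a_2,b)$.

Now apply Lemma 7 to the given comparison. With Lemma 5 we get
$$\Upsilon_2(a,b)\le\Upsilon_2(ce,de)=\Upsilon_2(c,d)=\Upsilon_2(ce',de')\le\Upsilon_2(a',b').$$
Since the comparison is not exact, $a\ne ce$ or $a'\ne ce'$. At least one of the two inequalities is therefore strict. ∎

## 7. Consistency of the Requirements

We next construct a family of solutions. One member will show that Corollary 9 and Lemma 10 give all the equalities and inequalities that the Requirements force.

### 7.1. Finite experiments

An *index* is a triple $\alpha=(F,\Pi,W)$, where

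- $F$ is a finite set of symbols;
- $\Pi$ is a partition of $\mathcal S$ into finitely many nonempty cells;
- $W$ is a nonempty finite subset of $\Omega$.

A *weighting* for $\alpha$ gives a positive real $z_{C,w}$ to each $C\in\Pi$ and $w\in W$. It defines the following experiment. Independently for each cell $C$, choose $w_C\in W$ with probability proportional to $z_{C,w_C}$. Write $\mathbf w=(w_C)_{C\in\Pi}$, and let $\rho_{\mathbf w}$ agree with $w_C$ on each $C$. Then overwrite the symbols of $F$ by independent fair coin tosses.

The probability that the outcome satisfies $X$ is $Z_\alpha(X)/Z_\alpha(\top)$, where
$$Z_\alpha(X)=\sum_{\mathbf w\in W^\Pi}\#_F(X)(\rho_{\mathbf w})\prod_{C\in\Pi}z_{C,w_C}.\tag{7.1}$$

### 7.2. Passing to the limit

The pairs $(F,\Pi)$ form a directed set under inclusion and refinement. The sets $W$ form a directed set under inclusion. Fix ultrafilters $\mathcal F$ and $\mathcal W$ on these two directed sets, each containing the set of all elements above any given element.

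Call a set $J$ of indices *large* if
$$\bigl\{(F,\Pi):\{W:(F,\Pi,W)\in J\}\in\mathcal W\bigr\}\in\mathcal F.$$
The large sets form an ultrafilter. Let $\mathbb K$ be the corresponding ultrapower of $\mathbb R$. Its elements are real-valued functions of the index, identified when they agree on a large set. It is an ordered field containing $\mathbb R$, and an inequality holds in $\mathbb K$ exactly when it holds on a large set.

**Theorem 11.** *Choose a weighting for each index, and let $\nu(X)\in\mathbb K$ be the class of $\alpha\mapsto Z_\alpha(X)/Z_\alpha(\top)$. Then $\nu$ is a finitely additive probability that is positive on every satisfiable formula. The function*
$$Q_\nu(A,X)=\frac{\nu(A\wedge X)}{\nu(X)}$$
*satisfies R1–R4 for the order of $\mathbb K$. If a finite set $F$ contains all symbols of $A$ and $X$, then $Q_\nu(A,X)=\#_F(A\wedge X)/\#_F(X)$.*

*Proof.* Nonnegativity, normalization, finite additivity and invariance under logical equivalence hold in each experiment, and hence for $\nu$. If $W$ contains a model of $X$, that model is a possible outcome. Such indices form a large set, so $\nu(X)>0$ for satisfiable $X$. These facts give R1 and R4.

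For R2, suppose $s\in F$. Given the values of all other symbols, $s\leftrightarrow E$ has probability $1/2$. Adding it halves the probabilities of both $X$ and $A\wedge X$.

For R3, suppose the set of symbols of $Y$ is a union of cells of $\Pi$. Then $Y$ is independent of $X$ and of $A\wedge X$.

For the last assertion, note that whenever the first component of the index contains the symbols of $A$ and $X$, those symbols are independent fair coins.

Each of these three conditions on the index holds on a large set, so the resulting identities hold in $\mathbb K$. ∎

## 8. From Plausibility to Probability

### 8.1. The representation theorem

For each index, choose weights that are algebraically independent over $\mathbb Q$. Write $Q$ for the resulting function $Q_\nu$, and $\mathbb U\subseteq\mathbb K$ for its range. This choice prevents accidental equalities between values.

**Lemma 12.** *If $Q(A,X)=Q(B,Y)$, then $(A,X)\sqsubseteq(B,Y)$ by an exact comparison.*

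*Proof.* *Step 1.* The equation
$$Z_\alpha(A\wedge X)\,Z_\alpha(Y)=Z_\alpha(B\wedge Y)\,Z_\alpha(X)\tag{8.1}$$
holds on a large set. Fix $(F,\Pi)$ such that it holds for a family of sets $W$ belonging to $\mathcal W$. We may assume that each $W$ in the family contains a model of $X$ and a model of $Y$. Write
$$(a,b)=N_F(A,X),\qquad(a',b')=N_F(B,Y).$$

*Step 2.* Fix $W$ in the family. By algebraic independence, (8.1) is an identity in the polynomial ring $\mathbb Q[z]$. The polynomials $Z_\alpha(X)$ and $Z_\alpha(Y)$ are nonzero. Write $Z_\alpha(A\wedge X)/Z_\alpha(X)=\gamma/\delta$ in lowest terms, with $\delta=1$ if $\gamma=0$. Unique factorization gives nonzero polynomials $\eta,\eta'$ with
$$Z_\alpha(A\wedge X)=\gamma\eta,\quad Z_\alpha(X)=\delta\eta,\quad Z_\alpha(B\wedge Y)=\gamma\eta',\quad Z_\alpha(Y)=\delta\eta'.$$

By (7.1), each of these four products, if nonzero, is homogeneous of degree one in the variables of each cell. Factors of a nonzero homogeneous polynomial are homogeneous. So in each cell $\delta$ has degree one or zero.

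Let $T$ be the union of the cells in which $\delta$ has degree one. Counting degrees shows that $\eta,\eta'$ involve only cells outside $T$, and that $\gamma,\delta$ involve only cells inside $T$.

For $\rho,\tau\in W$, take the coefficient of
$$\prod_{C\subseteq T}z_{C,\rho}\prod_{C\subseteq T^c}z_{C,\tau}$$
in each of the four products. With subscripts denoting the corresponding coefficients of the factors, we obtain
$$a(\rho_T\tau)=\gamma_\rho\eta_\tau,\quad b(\rho_T\tau)=\delta_\rho\eta_\tau,\quad a'(\rho_T\tau)=\gamma_\rho\eta'_\tau,\quad b'(\rho_T\tau)=\delta_\rho\eta'_\tau.$$
Consequently, for all $\rho,\omega,\tau,\tau'\in W$,
$$b(\rho_T\tau)\,b'(\omega_T\tau')=b(\omega_T\tau)\,b'(\rho_T\tau'),\tag{8.2}$$
$$a(\rho_T\tau)\,b'(\rho_T\tau')=a'(\rho_T\tau')\,b(\rho_T\tau).\tag{8.3}$$

*Step 3.* Since $\Pi$ is fixed, there are only finitely many possibilities for $T$. One of them therefore serves for a subfamily that still belongs to $\mathcal W$. Any four assignments lie in some member of this subfamily. For this $T$, equations (8.2) and (8.3) hold throughout $\Omega$.

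*Step 4.* Fix $\omega$ with $b'(\omega)>0$, and define counts
$$d(\rho)=\frac{b'(\rho_T\omega)}{b'(\omega)},\qquad e(\tau)=b(\omega_T\tau),\qquad e'(\tau)=b'(\omega_T\tau).$$
The first is based on $T$ and the other two on $T^c$. Setting $\tau'=\omega$ in (8.2) gives $b=de$. Equation (8.2) then reads
$$d(\rho)\,e(\tau)\,e'(\tau')=e(\tau)\,b'(\rho_T\tau').$$
Choosing $\tau$ with $e(\tau)>0$ gives $b'=de'$. This is condition 1 of Definition 6. Equation (8.3) is condition 2 with equality. ∎

**Theorem 13.** *In either language, the following hold.*

1. *A plausibility function satisfies R1–R3 if and only if there is a map $\Upsilon:\mathbb U\to\mathbb P$ such that*
$$A\mid X=\Upsilon\bigl(Q(A,X)\bigr)$$
*for every $A$ and every satisfiable $X$.*
2. *The relation $\sqsubseteq$ induces a partial order on $\mathbb U$. A plausibility function as in part 1 satisfies R4, for a given partial order on $\mathbb P$, if and only if $\Upsilon$ is strictly increasing on $(\mathbb U,\sqsubseteq)$.*

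*Proof.* If R1–R3 hold, then by Lemma 12 and Corollary 9, pairs with the same value of $Q$ have the same plausibility. This defines $\Upsilon$. Conversely, R1–R3 assert only equalities. They hold for $Q$ by Theorem 11, and hence for every function of $Q$.

For part 2, apply Corollary 9 and Lemma 10 to $Q$ itself. They show that $(A,X)\sqsubseteq(B,Y)$ implies $Q(A,X)\le Q(B,Y)$, with equality exactly when the comparison is exact. Exact comparisons are symmetric. By Lemma 12, two pairs therefore have the same value of $Q$ if and only if each is $\sqsubseteq$ the other. Lemma 8 now shows that $\sqsubseteq$ induces a partial order on $\mathbb U$.

A strict inequality in this order comes from a comparison that is not exact. If R4 holds, Lemma 10 shows that $\Upsilon$ preserves it.

Conversely, let $\Upsilon$ be strictly increasing, and suppose $X\models A\to B$ and $X\not\models B\to A$. Then $(A,X)\sqsubseteq(B,X)$, with $F=\emptyset$ and $T=\mathcal S$. The two values of $Q$ differ by Theorem 11. Hence $A\mid X<B\mid X$. ∎

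By Theorem 11, the values of $Q$ on finite formulas are the classical ratios, and they fill $\mathbb Q_{01}$. On these values $\sqsubseteq$ is the usual order, as we see by comparing constant count pairs with $T=\emptyset$.

In the finite language, then, $\mathbb U=\mathbb Q_{01}$. Under R1–R4 the map $\Upsilon$ is a strictly increasing surjection from a chain, and so is an order isomorphism. This is Van Horn's theorem.

### 8.2. Numerical values

Under R1–R4, the values $\Upsilon(q)$ with $q\in\mathbb Q_{01}$ provide a scale for measuring other plausibilities. Say that $A\mid X$ has *real value* $p\in[0,1]$, and write $P(A\mid X)=p$, if for every $q\in\mathbb Q_{01}$,
$$q<p\ \Rightarrow\ \Upsilon(q)<A\mid X,\qquad q>p\ \Rightarrow\ A\mid X<\Upsilon(q).$$
There is at most one such $p$. This is what we mean by determining a plausibility up to infinitesimals.

**Theorem 14.** *In either language, let $A$ be a formula and $X$ a satisfiable formula.*

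1. *If R1–R4 hold and $q\in\mathbb Q_{01}$, then $q<\underline P(A,X)$ implies $\Upsilon(q)<A\mid X$, and $q>\overline P(A,X)$ implies $A\mid X<\Upsilon(q)$.*
2. *For every $p\in[\underline P(A,X),\overline P(A,X)]$, some solution of R1–R4 has $P(A\mid X)=p$. It can be taken to be one of the conditional probabilities $Q_\nu$ of Theorem 11.*

*Thus R1–R4 force a real value for $A\mid X$ if and only if $(A,X)$ is determinate. In that case*
$$P(A\mid X)=\lim_F\frac{\#_F(A\wedge X)}{\#_F(X)}.$$

*Proof.* Suppose $q<\underline P(A,X)$. Choose finite formulas $B,Y$ with $Q(B,Y)=q$. Choose $F$ containing their symbols and large enough that $q<\min r_F(A,X)$. Then $N_F(B,Y)\sqsubseteq_\emptyset N_F(A,X)$, with $d=1$, and the comparison is not exact. Lemma 10 gives $\Upsilon(q)<A\mid X$. The upper bound is symmetric.

For part 2, choose for each $F$ assignments $\rho_F^-$ and $\rho_F^+$ at which $r_F(A,X)$ attains its minimum and maximum. The indices with $\rho_F^-,\rho_F^+\in W$ form a large set.

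At such an index, $Z_\alpha(A\wedge X)/Z_\alpha(X)$ is continuous on the connected set of positive weightings, so its range is an interval. Set $z_{C,\rho_F^-}=1$ for every $C$, and let all other weights tend to zero. By (7.1), the quotient tends to $\min r_F$. Using $\rho_F^+$ gives $\max r_F$ instead. The closure of the range therefore contains $p$.

Choose a weighting for which the quotient is within $1/(1+|F|)$ of $p$. At the other indices choose any weighting. For every $k$, the indices with $|F|\ge k$ form a large set. Hence $|Q_\nu(A,X)-p|$ is smaller than every positive rational. The solution $Q_\nu$ has $\Upsilon(q)=q$ on $\mathbb Q_{01}$, so it gives $A\mid X$ the real value $p$. ∎

**Corollary 15.** *Assume R1–R4. Whenever the pairs involved are determinate, and in particular have satisfiable premises:*

1. *$P(\neg A\mid X)=1-P(A\mid X)$.*
2. *$P(A\vee B\mid X)=P(A\mid X)+P(B\mid X)$ if $X\models\neg(A\wedge B)$.*
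3. *$P(A\wedge B\mid X)=P(B\mid X)\,P(A\mid B\wedge X)$.*
4. *$P(A\mid X)<P(B\mid Y)$ implies $A\mid X<B\mid Y$.*

*Proof.* By Theorem 14 applied to $Q$, the real value of a determinate pair differs infinitesimally from its value under $Q$. The first three identities hold for $Q$, and hence for the real values. For the fourth, insert a rational between the two real values. ∎

## 9. Discussion

We now work in the countable language.

### 9.1. Infinitely many local constraints

Let $\Gamma$ be a satisfiable countable set of finite formulas, with each symbol occurring in only finitely many of them. Put $X=\bigwedge\Gamma$. Fix a countable set $V$ containing the symbols of all formulas under discussion, and let $K\subseteq\{0,1\}^V$ be the compact set of models of $X$.

For finite $F\subseteq V$ and $\rho\in K$, let $\pi_F^\rho$ be the uniform distribution on the members of $K$ that agree with $\rho$ outside $F$. A *Gibbs measure* for $\Gamma$ is a Borel probability measure $\mu$ on $K$ such that
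$$\mu(A)=\int\pi_F^\rho(A)\,d\mu(\rho)\tag{9.1}$$
for all such $F$ and all finite formulas $A$ on $V$. The following result translates Theorem 14 into these terms, using a standard compactness argument [5].

**Proposition 16.** *For $\Gamma$ and $X$ as above:*

1. *If $A$ is finite, then $\underline P(A,X)$ and $\overline P(A,X)$ are the minimum and maximum of $\mu(A)$ over Gibbs measures. Hence R1–R4 force real values for all finite queries on $V$ if and only if the Gibbs measure is unique.*
2. *Suppose the Gibbs measure $\mu$ is unique. Let $A,B$ be formulas whose sets of models in $K$ have $\mu$-null boundaries, with $\mu(B)>0$. Then R1–R4 force*
$$P(A\mid B\wedge X)=\frac{\mu(A\wedge B)}{\mu(B)}.$$

*Proof.* Symbols outside $V$ do not affect the ratios, so we may use finite sets $F_n$ increasing to $V$. The values of $r_F(A,B\wedge X)$ are the quotients $\pi_F^\rho(A\wedge B)/\pi_F^\rho(B)$ with positive denominator.

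For finite $A$, the function $\rho\mapsto\pi_F^\rho(A)$ is continuous on $K$. Indeed, it depends only on the symbols of $A$ and of the finitely many members of $\Gamma$ that mention a symbol of $F$. Also, each $\pi_{F_n}^{\rho_n}$ satisfies (9.1) for $F\subseteq F_n$. For any choice of $\rho_n\in K$, every weak limit point of these measures is therefore a Gibbs measure. Limit points exist by compactness.

By (9.1), every Gibbs measure has $\mu(A)\in[\underline P(A,X),\overline P(A,X)]$ for finite $A$. Choosing $\rho_n$ to minimize or maximize $\pi_{F_n}^{\rho}(A)$ produces Gibbs measures attaining the endpoints. A Borel probability measure is determined by its values on finite formulas, so part 1 follows.

If $\mu$ is unique, then $\pi_{F_n}^{\rho_n}\to\mu$ weakly for every choice of $\rho_n$. Weak convergence implies convergence on sets with $\mu$-null boundary [3, Theorem 2.1], here $B$ and $A\wedge B$. Choose $\rho_n$ to minimize, and then to maximize, the ratio. Both bounds equal $\mu(A\wedge B)/\mu(B)$, and Theorem 14 applies. ∎

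For example, let $X=\bigwedge_{i\ge1}\neg(s_i\wedge s_{i+1})$, and let $F=\{s_1,\dots,s_n\}$ with $n\ge2$. Write $f_1=f_2=1,\ f_3=2,\dots$ for the Fibonacci numbers. Then $r_F(s_1,X)$ equals $f_n/f_{n+2}$ when $s_{n+1}$ is false, and $f_{n-1}/f_{n+1}$ when it is true. Both tend to the same limit, so
$$P(s_1\mid X)=\frac{3-\sqrt5}{2}.$$
This premise has measure zero under fair coin tossing, so conditioning on it as in [13, Section 9.3] is undefined.

### 9.2. Which measure-theoretic values are forced?

Let $\lambda$ be the fair coin-tossing measure. When $\lambda(X)>0$, the value proposed in [13] is $\lambda(A\wedge X)/\lambda(X)$. Since
$$\int\#_F(X)\,d\lambda=2^{|F|}\lambda(X),$$
and likewise for $A\wedge X$, this value is a weighted average of each $r_F(A,X)$. By Theorem 14 it is always permitted. It is forced exactly when $(A,X)$ is determinate.

For $\Gamma=\emptyset$, the unique Gibbs measure is $\lambda$. Proposition 16 therefore forces the proposed value whenever query and premise have null boundaries. In particular, encode $x,y\in[0,1]$ by two sequences of binary digits. The value
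$$P\bigl(y<(1-x)^2\ \big|\ y<x^2\bigr)=\tfrac14,$$
computed in [13] as a limit, is a consequence of R1–R4. Similarly $P(x<p\mid\top)=p$, so every real $p\in[0,1]$ occurs as a forced value.

By contrast, let $A$ say that the proportion of true symbols among $s_1,\dots,s_n$ tends to $1/2$. Changing finitely many symbols never changes the truth of $A$, so each $r_F(A,\top)$ takes both values $0$ and $1$. Although $\lambda(A)=1$, the Requirements permit every real value in $[0,1]$.

They can even rule out countable additivity. Let $X$ say that exactly one of $s_1,s_2,\dots$ is true. For $F=\{s_1,\dots,s_n\}$ and $i\le n$, the ratio $r_F(s_i,X)$ takes only the values $0$ and $1/n$. Hence $P(s_i\mid X)=0$ for every $i$, while $P(\bigvee_i s_i\mid X)=1$. This is de Finetti's fair infinite lottery [8].

### 9.3. Infinitely many definitions

R2 introduces one symbol at a time. One might wish to introduce countably many at once, requiring
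$$A\mid X=A\ \Big|\ \bigwedge_j(t_j\leftrightarrow E_j)\wedge X\tag{9.2}$$
for distinct symbols $t_j$ occurring in none of $A,X,E_1,E_2,\dots$. This is impossible. The obstruction is related to Williamson's argument about shifted sequences of coin tosses [14].

**Proposition 17.** *No plausibility function satisfies R1, R4 and (9.2), even if (9.2) is required only for finite formulas $E_j$.*

*Proof.* Take disjoint sequences of symbols $\mathbf s$ and $\mathbf t$, and a homeomorphism $h$ of $\{0,1\}^{\mathbb N}$. Each coordinate of $h$ or $h^{-1}$ depends on finitely many input bits. The condition $\mathbf t=h(\mathbf s)$ is therefore equivalent both to a conjunction of finite definitions of the $t_j$ from $\mathbf s$, and to one of the $s_j$ from $\mathbf t$.

Add the first family, apply R1, and remove the second. This gives $s_1\mid\top=B\mid\top$, where $B$ is a formula in $\mathbf t$ defining the image under $h$ of the sequences beginning with $1$.

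The identity map gives $B=t_1$. The homeomorphism that replaces the prefixes $1$, $01$, $00$ by $11$, $10$, $0$, respectively, gives $B=t_1\wedge t_2$. Thus $t_1\mid\top=t_1\wedge t_2\mid\top$, contrary to R4. ∎

## 10. Conclusion

Van Horn's Requirements remain consistent when imposed on countable formulas, and we have described all their solutions. Each is a strictly increasing function of one conditional probability, with respect to the partial order obtained by comparing counts of cases. The ratio of favorable to possible cases also gives the exact numerical content of the Requirements. When it converges uniformly, every solution has that limit as its real value. When it does not, every value between its lower and upper bounds is taken by some solution that obeys the finite laws of probability.
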